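\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Detecting an Odd Rested Markov Arm\\ When the Transition Laws Vary With Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bandit with $K\geq 3$ rested Markov arms on a finite state space is considered. All arms but one share a transition matrix, and a learner must find the exception. Both matrices are unknown. The error guarantee must hold even if they change arbitrarily with time, possibly in response to the past but not to the current arm selection. We give a test with this guarantee. Its expected stopping time is asymptotically the smallest among such tests, as the error probability vanishes, whenever the actual matrices follow a deterministic, slowly varying sequence in a compact set of distinct irreducible pairs. The optimal information rate $V$ is the value of a control problem in which the learner brings arms into a common state. We compare $V$ with the rate $D^*$ found by Karthik and Sundaresan for matrices known to be constant. If two irreducible matrices differ in $d$ rows, then $D^*/d\leq V\leq D^*$, and the factor $d$ is best possible for every $K$. For a fixed pair with $d\geq2$, the gap $D^*-V$ has exact order $K^{-2}$. Thus, with many arms, time homogeneity can be dropped at almost no cost. For restless arms, the same guarantee can make identification impossible.
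\end{abstract}

\section{Introduction}\label{sec:intro}
We consider finitely many arms, each of which is a Markov process on a common finite state space. In every time slot a learner selects one arm and sees it make a transition. The other arms do not move, that is, the arms are \emph{rested}. At time $n$ one arm, the odd arm, uses a matrix $P_{1,n}$, and all the others, the distracters, use a matrix $P_{2,n}$. The learner is told nothing about these matrices or about how they change with $n$. The task is to name the odd arm quickly, with error probability at most $\epsilon$.

\subsection{Prior Works on Odd Arm Identification and Markov Arms}
Odd arm identification is an instance of Chernoff's sequential design of experiments \cite{chernoff}. For independent and identically distributed (iid) observations with unknown laws, it is solved in \cite{vs,prabhu} and extended to clustering in \cite{yavas}.

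Our starting point is the work of Karthik and Sundaresan \cite{ks} on rested Markov arms with constant, irreducible and aperiodic matrices. They show that the optimal expected time is asymptotic to $\log(1/\epsilon)/D^*$ for an explicit $D^*$. They also note, as a surprising feature, that the optimal selection probabilities ignore the states of the arms. Later papers treat restless arms \cite{ks2,ks3}. Related work covers best arm identification \cite{moulos,ktmt} and composite tests on one Markov trajectory \cite{sethi}. Occupation measures, which we also use, appear in \cite{ks2,ks3,ktmt}. All these works assume that the laws are constant in time.

\subsection{Prior Works on Testing in Varying Environments}
Brand\~ao et al.\ \cite{bhlp} study tests against an adversary who chooses each law adaptively. Abbasi-Yadkori et al.\ \cite{bobw} study best arm identification with adversarial rewards. Neither has arms with states that the learner can steer.

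We borrow three ideas. Testing equality of laws by predicting a randomised label is used by Lh\'eritier and Cazals \cite{lc}. Comparing only those units that are in the same state at the same time underlies Cox's treatment of an unspecified baseline hazard \cite{cox}. Measuring change by a variation budget follows Besbes et al.\ \cite{bgz}. We know of no earlier determination of the optimal time to identify an odd Markov arm under time-varying laws.

\subsection{Our Motivation to Study Time-Varying Laws}
The problem comes from visual search \cite{vas,ks}, where the observations are a subject's responses to the locations in a display. Such responses can change with attention, fatigue and adaptation. A location is odd because it differs from the others at the same moment, and this notion does not involve time homogeneity. It is natural to ask how much of the performance in \cite{ks} depends on that assumption.

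For Markov arms, selecting the arms at random does not by itself solve the problem. If the suspected arm is alone in state $i$, then whatever it does can be attributed to a momentary change in row $i$ of the common matrix. Evidence accrues only while a distracter occupies the same state. The learner must arrange these encounters, and using an encounter typically ends it.

\subsection{Contributions}
\begin{enumerate}
\item We derive a lower bound for all policies whose error guarantee holds in every environment. It is expressed through a rate $V(P_1,P_2)$, the value of a finite concave program. When the actual matrices vary slowly in a compact set of distinct irreducible pairs, such a policy is unlikely to stop appreciably before $\sum_n V(P_{1,n},P_{2,n})$ reaches $\log(1/\epsilon)$.
\item We give a policy that has this error guarantee and meets the bound. Its only inputs are $K$, the state space and $\epsilon$.
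\item We determine the price $D^*/V$ of the guarantee. It is at most the number $d$ of rows in which $P_1$ and $P_2$ differ. The factor $d$ is sharp for every $K$, even if the guarantee is required only for deterministic changes.
\item For a fixed irreducible pair, we show that the price is $1$ if $d=1$ and $1+\Theta(K^{-2})$ otherwise. This order is attained by an explicit rule that treats the distracters as a closed queueing network. Fixed selection probabilities, which are optimal in \cite{ks}, can now lose an unbounded factor.
\item We show that the rested assumption is essential. With restless arms, even some iid instances cannot be solved under this guarantee.
\end{enumerate}

\subsection{Organisation}
Section \ref{sec:notation} describes the model. Sections \ref{sec:lower} and \ref{sec:ach} contain the lower bound and the policy. Section \ref{sec:price} compares $V$ with $D^*$, and Section \ref{sec:main} collects the results. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:summary} concludes.

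\section{Notations and Preliminaries}\label{sec:notation}
Let $\cA=\{1,\ldots,K\}$, with $K\geq3$, be the set of arms, and let $\cS$ be a finite state space with $|\cS|\geq2$. Logarithms are natural, and
\[
N=K-1,\qquad \kappa=\frac{K-2}{K-1},\qquad \beta=\log\frac1\epsilon .
\]
The joint state after $n$ selections is $X_n=(X_n^a)_{a\in\cA}$. The initial state $X_0$ is fixed and known to the learner. The history up to time $n$ is $H_n=(X_0,A_1,X_1,\ldots,A_n,X_n)$, where $A_n$ is the $n$th selected arm.

An \emph{environment} is a sequence of pairs $\theta_n=(P_{1,n},P_{2,n})$ of transition matrices, in which $\theta_n$ is an arbitrary function of $H_{n-1}$. It is \emph{deterministic} if $\theta_n$ depends only on $n$, and \emph{homogeneous} if $\theta_n$ is constant. A \emph{configuration} $C$ consists of an environment and the index $h$ of the odd arm.

Having seen $H_{n-1}$, a policy either stops and declares an index $I$, or draws $A_n$ from a distribution $\lambda_n$ determined by $H_{n-1}$. Arm $A_n$ then moves according to $P_{1,n}$ if $A_n=h$, and according to $P_{2,n}$ otherwise. The stopping time $\tau$ and the index $I$ may also depend on independent coins. For the analysis, we let the selections continue after $\tau$. Define
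\begin{equation}\label{eq:Pi}
\Pi(\epsilon)=\{\pi:\ P^\pi(\tau<\infty,\ I\neq h\mid C)\leq\epsilon\text{ for every configuration }C\}.
\end{equation}

\begin{remark}
The set $\Pi(\epsilon)$ is unchanged if \eqref{eq:Pi} is imposed only when $P_{1,n}$ and $P_{2,n}$ are always distinct and strictly positive. Indeed, the probability of an error by time $n$ is continuous in the finitely many matrices involved. By conditioning, the guarantee also covers environments that use private randomness.
\end{remark}

A statement about speed needs some restriction on the actual environment, since \eqref{eq:Pi} even allows $P_{1,n}=P_{2,n}$. Let $\|\cdot\|$ denote the largest total variation distance between corresponding rows of two matrices, or of two pairs of matrices. A \emph{slowly varying class} is specified by a compact set $\Theta$ of pairs of distinct irreducible matrices and by constants $\Gamma<\infty$ and $0\leq\alpha<1$. It consists of the configurations for which, along every history and for all $n$,
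\begin{equation}\label{eq:budget}
\theta_n\in\Theta,\qquad \sum_{t=1}^{n-1}\|\theta_{t+1}-\theta_t\|\leq\Gamma n^\alpha .
\end{equation}
This allows both gradual drift and abrupt jumps. The learner does not know $\Theta$, $\Gamma$ or $\alpha$.

Fix a pair $\theta=(P_1,P_2)$ and a state $i$, and write $p_1=P_1(\cdot|i)$ and $p_2=P_2(\cdot|i)$. For $u,v\geq0$, put
\[
m^i_{u,v}=\frac{up_1+vp_2}{u+v},\qquad J_i(u,v)=uD(p_1\|m^i_{u,v})+vD(p_2\|m^i_{u,v}).
\]
Terms with zero weight are taken to be zero. For every distribution $p$ on $\cS$ we have the standard identity
\begin{equation}\label{eq:centre}
uD(p_1\|p)+vD(p_2\|p)=J_i(u,v)+(u+v)D(m^i_{u,v}\|p).
\end{equation}
Thus $J_i$ is a minimum of linear functions with nonnegative coefficients, so it is concave, nondecreasing and positively homogeneous. It is also $u+v$ times the mutual information between a binary label and the next state. Hence it is at most $(u+v)\log2$ and is jointly continuous in $(u,v,\theta)$.

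Suppose that $P_1$ and $P_2$ are irreducible, with stationary distributions $\mu_1$ and $\mu_2$. The constant of \cite{ks} is then
\begin{equation}\label{eq:Dstar}
D^*=\max_{0\leq\rho\leq1}F(\rho),\qquad F(\rho)=\sum_{i\in\cS}J_i\big(\rho\mu_1(i),\,\kappa(1-\rho)\mu_2(i)\big).
\end{equation}
We write $\cD=\{i:P_1(\cdot|i)\neq P_2(\cdot|i)\}$ and $d=|\cD|$.

\section{The Lower Bound}\label{sec:lower}
Fix $h$ and a pair $\theta$ of irreducible matrices. For $x\in\cS^K$, weights $w\in[0,\infty)^{\cA}$ and $h'\neq h$, define
\begin{equation}\label{eq:R}
v_{h'}(x,w)=\sum_{a\neq h,h':\ x^a=x^h}w(a),\qquad
R_{h'}(x,w)=J_{x^h}\big(w(h),v_{h'}(x,w)\big),\qquad
\bar R=\frac1N\sum_{h'\neq h}R_{h'}.
\end{equation}
Only distracters in the same state as the odd arm contribute.

Let $Q_a$ be the transition operator on $\cS^K$ for one selection of arm $a$. A \emph{flow} is a probability distribution $\nu$ on $\cS^K\times\cA$ such that
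\begin{equation}\label{eq:flow}
\sum_{x,a}\nu(x,a)\big(Q_a\varphi(x)-\varphi(x)\big)=0\qquad\text{for all }\varphi:\cS^K\to\mathbb R .
\end{equation}
Its \emph{value} is $\mathrm{val}(\nu)=\sum_x\bar R(x,\nu(x,\cdot))$. We set
\begin{equation}\label{eq:V}
V(\theta)=\max_{\nu\text{ a flow}}\mathrm{val}(\nu),\qquad T_n=\sum_{t=1}^nV(\theta_t).
\end{equation}
By symmetry $V$ does not depend on $h$, and $V\leq\log2<1$.

\begin{prop}\label{prop:lower}
Fix a slowly varying class and $\eta>0$. As $\epsilon\downarrow0$,
\[
P^\pi\big(T_\tau\leq(1-\eta)\beta\mid C\big)\longrightarrow0,
\]
uniformly over $\pi\in\Pi(\epsilon)$ and over $C$ in the class.
\end{prop}

The proof changes measure to a configuration in which another arm $h'$ is odd. At every step, this alternative alters just one row of the common matrix, namely the row of the state occupied by arm $h$. The resulting relative entropy per step is $R_{h'}$. We then show that no policy accumulates $\bar R$ at a rate above $V$. The alternative reacts to the past, so the proof uses the full strength of \eqref{eq:Pi}.

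\section{Achievability}\label{sec:ach}
The likelihood ratio statistic of \cite{ks} pools transitions seen at different times, which is not justified here. We use instead a statistic whose validity comes from the learner's own randomisation.

\subsection{The Test Statistic}
For each arm $g$, the learner keeps a score $Z_g(n)$ against the hypothesis that $g$ is odd, with $Z_g(0)=0$. Suppose that before step $n$ it holds a guess $\hat h$ and strictly positive estimates $\hat P_1,\hat P_2$. Let $i=X_{n-1}^{\hat h}$. For $g\neq\hat h$, put
\[
\mathcal M_g=\{a\neq\hat h,g:\ X^a_{n-1}=i\},\qquad u=\lambda_n(\hat h),\qquad v=\lambda_n(\mathcal M_g),\qquad
\hat m=\frac{u\hat P_1(\cdot|i)+v\hat P_2(\cdot|i)}{u+v}.
\]
If the selected arm moves to state $j$, the update is
\begin{equation}\label{eq:update}
Z_g(n)-Z_g(n-1)=
\begin{cases}
\log\big(\hat P_1(j|i)/\hat m(j)\big),&A_n=\hat h,\\
\log\big(\hat P_2(j|i)/\hat m(j)\big),&A_n\in\mathcal M_g,\\
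0,&\text{otherwise}.
\end{cases}
\end{equation}
If $u+v=0$, only the last case occurs. The score of $\hat h$ is left unchanged.

\subsection{The Policy $\pi^\star(\epsilon)$}
An \emph{$M$-step plan} specifies, for each $t\leq M$, a distribution $\lambda_t$ that depends on $X_{t-1}$. For the homogeneous configuration $(h,\theta)$ started at $x$, let
\begin{equation}\label{eq:plan}
W_M(x,\theta)=\max_{\text{plans}}\ \min_{h'\neq h}\ \frac1M\,E\sum_{t=1}^MR_{h'}(X_{t-1},\lambda_t).
\end{equation}
This is a concave program in the variables $P(X_{t-1}=y,A_t=a)$. As written, its size is exponential in $K$.

\medskip
\noindent\emph{Policy $\pi^\star(\epsilon)$:} Let $M=\lceil\log(2+\beta)\rceil$. Divide time into blocks of length $B=KM^3+M^4$, and do the following in each block.
\begin{enumerate}
\item Select each arm $M^3$ times in succession, without changing the scores. Let $N_a(i,j)$ count the transitions of arm $a$ from $i$ to $j$ in this step, and put
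\[
\hat P^a(j|i)=\frac{N_a(i,j)+1}{\sum_{j'}N_a(i,j')+|\cS|}.
\]
\item Let $\hat h$ maximise $\min_{a'\neq a}\|\hat P^a-\hat P^{a'}\|$ over $a$. Put $\hat P_1=\hat P^{\hat h}$, and put $\hat P_2=\hat P^a$ for the smallest $a\neq\hat h$.
\item Run $M^3$ episodes of $M$ steps each. In each episode, follow a plan that attains \eqref{eq:plan} for $(\hat h,\hat P_1,\hat P_2)$ from the current joint state, and update the scores by \eqref{eq:update}.
\item If at least $K-1$ scores are now at least $\beta$, stop and declare an arm with the smallest score.
\end{enumerate}
Ties are broken by any fixed rule.

\subsection{Performance of $\pi^\star(\epsilon)$}
The error guarantee does not require the estimates to be accurate.

\begin{prop}\label{prop:error}
For every $\epsilon\in(0,1)$, we have $\pi^\star(\epsilon)\in\Pi(\epsilon)$.
\end{prop}

Blocks are short, so a slowly varying environment is almost constant on most of them. On those blocks the estimates are accurate, and the score of each distracter grows at nearly the rate $V$.

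\begin{prop}\label{prop:upper}
For every slowly varying class,
\[
\limsup_{\epsilon\downarrow0}\ \sup_{C}\ \frac{E^{\pi^\star(\epsilon)}[T_\tau\mid C]}{\beta}\leq1,
\]
where the supremum is over the class.
\end{prop}

\section{The Price of Time Variation}\label{sec:price}

\begin{prop}\label{prop:price}
Let $P_1\neq P_2$ be irreducible and differ in $d$ rows. Then $D^*/d\leq V\leq D^*$ for every $K\geq3$. If $d\geq2$, there are constants $0<c_-\leq c_+<\infty$, depending only on $(P_1,P_2)$, such that
\begin{equation}\label{eq:K2}
\frac{c_-}{K^2}\leq D^*-V\leq\frac{c_+}{K^2}\qquad\text{for all }K\geq3 .
\end{equation}
\end{prop}

The upper bound in \eqref{eq:K2} comes from an explicit rule. Let $\rho^*$ attain the maximum in \eqref{eq:Dstar}, let $q_i$ be the number of distracters in state $i$, and let $b$ be a sufficiently large constant. When the odd arm is in state $i$, select an arm with probability proportional to
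\begin{equation}\label{eq:rule}
w(x,a)=\begin{cases}1,&a=h,\\ r_i/(q_i+b),&a\neq h,\ x^a=i,\\ 0,&\text{otherwise},\end{cases}
\qquad\text{where}\quad r_i=\frac{(1-\rho^*)\mu_2(i)}{\rho^*\mu_1(i)} .
\end{equation}
The distracters wait in one queue per state, and the odd arm acts as a travelling server. Short queues are served slightly more slowly, which keeps them from emptying. Control of closed networks through a congestion potential is studied by Kanoria and Qian \cite{kq}. An inverse-square loss in the buffer size also appears in the work of Berry and Gallager \cite{bg}.

\begin{remark}
Steering the states is necessary. Selecting arms from a fixed positive distribution $\lambda$ gives the flow $\lambda(a)\mu_1(x^h)\prod_{a'\neq h}\mu_2(x^{a'})$. By \eqref{eq:centre} with $p=p_1$, its value is at most $\sum_i\mu_1(i)\mu_2(i)D(P_2(\cdot|i)\|P_1(\cdot|i))$. Take two states, a common first row $(1-s,s)$, and second rows $(\frac14,\frac34)$ and $(\frac34,\frac14)$. As $s\downarrow0$, this bound is $O(s^2)$, while $V=D^*$ has order $s$.
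\end{remark}

The constant $c_+$ cannot be uniform in the matrices, because the factor $d$ is sharp for every $K$. This holds without environments that react to the past.

\begin{prop}\label{prop:sharp}
Let $K\geq3$, $d\geq1$ and $\eta>0$. There are irreducible aperiodic matrices on $d+1$ states, differing in $d$ rows, with the following property. Suppose that $\pi_\epsilon$ has error probability at most $\epsilon$ in all deterministic environments. Then, under the homogeneous configuration $C=(h,P_1,P_2)$,
\[
\liminf_{\epsilon\downarrow0}\frac{E^{\pi_\epsilon}[\tau\mid C]}{\beta}\geq\frac{d-\eta}{D^*}.
\]
\end{prop}

In the next statement only, the arms are \emph{restless}. All arms move independently in every slot, the initial states are not observed, and the learner sees only the new state of the selected arm.

\begin{prop}\label{prop:restless}
Let all rows of $P_1$ equal $p_1$ and all rows of $P_2$ equal $p_2\neq p_1$, where $p_1(j)+p_2(j)\leq1$ for all $j$. Suppose that a policy for restless arms has error probability at most $\epsilon$ for all deterministic environments and all initial states. Then, under the homogeneous configuration $(h,P_1,P_2)$, it stops with probability at most $2\epsilon$.
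\end{prop}

For example, this applies to $p_1=(\frac34,\frac14)$ and $p_2=(\frac14,\frac34)$.

\section{The Main Result}\label{sec:main}

\begin{thrm}
Consider $K\geq3$ rested arms on a finite state space. The policy $\pi^\star(\epsilon)$ has error probability at most $\epsilon$ in every environment. The following hold as $\epsilon\downarrow0$.
\begin{enumerate}
\item Uniformly over any slowly varying class, $T_\tau/\beta\to1$ in $L^1$ under $\pi^\star(\epsilon)$, and $E[T_\tau]\geq(1-o(1))\beta$ under every policy in $\Pi(\epsilon)$.
\item If $C$ lies in such a class and its environment is deterministic, then
\[
\inf_{\pi\in\Pi(\epsilon)}E^\pi[\tau\mid C]\ \sim\ E^{\pi^\star(\epsilon)}[\tau\mid C]\ \sim\ n^*:=\min\{n:T_n\geq\beta\}.
\]
\item In particular, for a homogeneous environment with distinct irreducible matrices, the optimal expected time is asymptotic to $\beta/V$. The ratio $D^*/V$ lies in $[1,d]$, and $d$ is the best possible upper bound for each $K$ and $d$. The ratio equals $1$ exactly when $d=1$. For a fixed pair with $d\geq2$, it is $1+\Theta(K^{-2})$.
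\end{enumerate}
\end{thrm}

\begin{IEEEproof}
The error bound is Proposition \ref{prop:error}. Proposition \ref{prop:lower} gives $E(\beta-T_\tau)^+=o(\beta)$ uniformly over $\Pi(\epsilon)$. Since $|T_\tau-\beta|=T_\tau-\beta+2(\beta-T_\tau)^+$, Proposition \ref{prop:upper} now gives part 1.

Let $V_0=\min_\Theta V$, which is positive by Lemmas \ref{lem:flows} and \ref{lem:horizon} below. In a deterministic environment, $n^*$ is not random and $n^*\geq\beta$. Moreover,
\[
V_0|\tau-n^*|\leq|T_\tau-\beta|+1,\qquad V_0(n^*-\tau)^+\leq(\beta-T_\tau)^++1 .
\]
This gives part 2. Part 3 follows from part 2 and Propositions \ref{prop:price} and \ref{prop:sharp}, because $D^*$ is positive, bounded and nondecreasing in $K$.
\end{IEEEproof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:lower}}
We begin with three lemmas, which are also used in the later proofs.

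\begin{lemma}\label{lem:flows}
Let $P_1,P_2$ be irreducible. Let $\nu$ be a flow, and put $\rho=\sum_x\nu(x,h)$.
\begin{enumerate}
\item For each $i$, we have $\sum_{x:x^h=i}\nu(x,h)=\rho\mu_1(i)$ and $\sum_{a\neq h}\sum_{x:x^a=i}\nu(x,a)=(1-\rho)\mu_2(i)$.
\item We have $\mathrm{val}(\nu)\leq F(\rho)\leq \mathsf h(\rho)$, where $\mathsf h$ is the binary entropy.
\item Some flow $\nu^*$ satisfies $\sum_xR_{h'}(x,\nu^*(x,\cdot))\geq V$ for every $h'\neq h$.
\item If $d\geq1$, then $0<D^*/d\leq V\leq D^*$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Apply \eqref{eq:flow} to functions of $x^a$ alone. This shows that the measure $i\mapsto\sum_{x:x^a=i}\nu(x,a)$ is invariant for the matrix of arm $a$, which gives part 1.

The average of $v_{h'}(x,w)$ over $h'$ is $\kappa$ times the total weight of the distracters in state $x^h$. Concavity, homogeneity and monotonicity of $J_i$, together with part 1, give $\mathrm{val}(\nu)\leq F(\rho)$. Replacing $\kappa$ by $1$ can only increase $F(\rho)$, and turns it into a conditional mutual information involving a Bernoulli$(\rho)$ label. This proves part 2.

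For part 3, average an optimal flow over all permutations of the distracters and use concavity.

In part 4, the bound $V\leq D^*$ follows from part 2, and $D^*\geq F(1/2)>0$. For the remaining bound, fix a state $i$. Let $x_{a,j}$ be the joint state with arm $a$ at $j$ and all other arms at $i$. Put
\[
\nu(x_{h,j},h)=\rho^*\mu_1(j),\qquad \nu(x_{a,j},a)=\frac{1-\rho^*}{N}\,\mu_2(j)\quad(a\neq h),
\]
and let $\nu$ vanish elsewhere. By stationarity, each arm contributes zero to \eqref{eq:flow}, so $\nu$ is a flow. The joint state $(i,\ldots,i)$ contributes the $i$th term of $F(\rho^*)$ to its value. Only $d$ terms of $F(\rho^*)$ are nonzero, so one of them is at least $D^*/d$.
\end{IEEEproof}

For the homogeneous configuration $(h,\theta)$ started at $x$, let $\bar W_M(x,\theta)$ be the supremum of $M^{-1}E\sum_{t=1}^M\bar R(X_{t-1},\lambda_t)$ over all history-dependent selection rules. Clearly $W_M\leq\bar W_M$.

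\begin{lemma}\label{lem:horizon}
The function $V$ is continuous on the set of irreducible pairs. On compact subsets of this set, $W_M$ and $\bar W_M$ converge to $V$ as $M\to\infty$, uniformly in $(x,\theta)$.
\end{lemma}

\begin{IEEEproof}
Let $\vartheta_M\to\theta$, where $\theta$ is an irreducible pair, and let the initial states $x_M$ be arbitrary. It suffices to show that $W_M(x_M,\vartheta_M)$ and $\bar W_M(x_M,\vartheta_M)$ tend to $V(\theta)$. Indeed, convergence along all such sequences implies continuity of the limit and uniform convergence on compact sets.

For any selection rule run under $\vartheta_M$, put $\nu_M(x,a)=M^{-1}\sum_{t=1}^MP(X_{t-1}=x,A_t=a)$. By homogeneity and Jensen's inequality, the expected average of $\bar R$ is at most $\sum_x\bar R(x,\nu_M(x,\cdot))$, computed with $\vartheta_M$. For $\nu_M$ and $\vartheta_M$, the sum in \eqref{eq:flow} telescopes to $O(1/M)$. So every limit point of $(\nu_M)$ is a flow for $\theta$. Continuity of $J_i$ gives $\limsup\bar W_M\leq V(\theta)$.

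For the other direction, note that $\nu_0(x,a)=K^{-1}\mu_1(x^h)\prod_{a'\neq h}\mu_2(x^{a'})$ is a strictly positive flow for $\theta$. Fix $\delta\in(0,1)$, let $\nu=(1-\delta)\nu^*+\delta\nu_0$, and use the rule $\lambda(a|x)\propto\nu(x,a)$ at every step. Under $\theta$ the joint chain is irreducible, with stationary distribution $\sum_a\nu(\cdot,a)$. Under $\vartheta_M$, the time-averaged state distributions converge to this distribution, since each of their limit points is invariant under $\theta$. Hence
\[
\liminf W_M\geq\min_{h'\neq h}\sum_xR_{h'}(x,\nu(x,\cdot))\geq(1-\delta)V(\theta).
\]
Letting $\delta\downarrow0$ completes the proof.
\end{IEEEproof}

The third lemma transfers estimates from homogeneous environments to slowly varying ones. Take $M$ and $B$ as in $\pi^\star(\epsilon)$, and put $\Lambda=\log(M^3+|\cS|)\geq1$. As $\epsilon\downarrow0$, both $B$ and $\Lambda$ grow at most like a power of $\log\beta$. Let $\theta^{(k)}=\theta_{(k-1)B+1}$, which is determined by the history before block $k$. Given that history, the \emph{frozen law} of block $k$ is its law when $\theta^{(k)}$ is used throughout the block.

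\begin{lemma}\label{lem:blocks}
Fix a slowly varying class and $\eta\in(0,1)$. For all sufficiently small $\epsilon$, the following holds for every configuration in the class and every selection rule. Let $G_k$ be a function of $H_{kB}$ with $|G_k|\leq B\Lambda$, whose mean under the frozen law is always at least $B(V(\theta^{(k)})-\eta)$. Then, for every $m\geq1$ and with $L=\max\{\beta,mB\}$,
\[
P\Big(\sum_{k=1}^mG_k<T_{mB}-4\eta L\Big)\leq e^{-\sqrt L}.
\]
If instead the frozen mean is always at most $B(V(\theta^{(k)})+\eta)$, then the same bound holds for the event $\sum_{k\leq m}G_k>T_{mB}+4\eta L$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_k\leq1$ be the largest value of $\|\theta_t-\theta^{(k)}\|$ in block $k$. By \eqref{eq:budget}, $\sum_{k\leq m}\Delta_k\leq\Gamma L^\alpha$. Couple the actual and frozen laws step by step until they first disagree. This shows that their total variation distance is at most $B\,E[\Delta_k\mid H_{(k-1)B}]$. Therefore
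\[
Y_k=G_k-BV(\theta^{(k)})+B\eta+2B^2\Lambda\Delta_k
\]
has nonnegative conditional mean, and $|Y_k|\leq5B^2\Lambda$. Since $m\leq L$ and $L\geq\beta$, the Azuma--Hoeffding inequality gives, for small $\epsilon$,
\[
P\Big(\sum_{k\leq m}Y_k<-\eta L\Big)\leq\exp\Big(-\frac{\eta^2L}{200B^4\Lambda^2}\Big)\leq e^{-\sqrt L}.
\]
By uniform continuity, $|V(\theta)-V(\theta')|\leq\eta+c_\eta\|\theta-\theta'\|$ on $\Theta$, for some constant $c_\eta$. Outside the event just bounded, we obtain
\[
\sum_{k\leq m}G_k\geq T_{mB}-3\eta L-(2B^2\Lambda+c_\eta B)\Gamma L^\alpha .
\]
The last term is at most $\eta L$ for small $\epsilon$, because $\alpha<1$. The second assertion is proved in the same way with the signs reversed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lower}]
Fix $\pi\in\Pi(\epsilon)$ and $C$ in the class. All estimates below are uniform in both. Put $V_0=\min_\Theta V>0$, and write $R_{h',n}$ and $\bar R_n$ for the quantities in \eqref{eq:R} evaluated at $(X_{n-1},\lambda_n)$ with the pair $\theta_n$.

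\emph{1) The alternatives.} For $h'\neq h$, define a configuration $C_{h'}$ as follows. Arm $h'$ is odd and uses $P_{2,n}$. The common matrix is $P_{2,n}$ with row $i=X^h_{n-1}$ replaced by $m^i_{u,v}$, computed from $\theta_n$ with $u=\lambda_n(h)$ and $v=v_{h'}(X_{n-1},\lambda_n)$. If $u+v=0$, the row is left unchanged. These matrices are functions of $H_{n-1}$, so $C_{h'}$ is covered by \eqref{eq:Pi}.

Let $\ell_{h'}(n)$ be the log-likelihood ratio of $H_n$ under $C$ against $C_{h'}$, and let $\xi$ be its $n$th increment. Given $H_{n-1}$, the mean of $\xi$ under $C$ is $R_{h',n}$, and $Ee^{-\xi}\leq1$. Since $up_1$ and $vp_2$ are each at most $(u+v)m^i_{u,v}$, we also have
\[
Ee^{\xi}\leq1+\sum_j\frac{up_1(j)^2+vp_2(j)^2}{m^i_{u,v}(j)}\leq3 .
\]
Thus $E\xi^2\leq4$. By the maximal inequality for square-integrable martingales,
\begin{equation}\label{eq:llr}
\frac1\beta\max_{n\leq\beta/V_0}\Big|\ell_{h'}(n)-\sum_{t\leq n}R_{h',t}\Big|\longrightarrow0\quad\text{in probability}.
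\end{equation}

\emph{2) The accumulated information.} Fix $\delta\in(0,1)$. Let $G_k$ be the sum of $\bar R(X_{t-1},\lambda_t)$ over block $k$, computed with $\theta^{(k)}$. By Lemma \ref{lem:horizon}, its frozen mean is at most $B(V(\theta^{(k)})+\delta)$ for small $\epsilon$. Apply Lemma \ref{lem:blocks} with $\delta$ in place of $\eta$, and take a union bound over all $m$ with $mB\leq2\beta/V_0$.

By uniform continuity of $\bar R$, replacing $\theta^{(k)}$ by $\theta_t$ changes each summand by at most $\delta+c_\delta\Delta_k$. An incomplete block contributes at most $B$. Hence, with probability tending to one,
\[
\sum_{t\leq n}\bar R_t\leq T_n+\frac{10\,\delta\beta}{V_0}+o(\beta)\qquad\text{for all }n\leq\beta/V_0 .
\]
A minimum over $h'$ is at most the average. Taking $\delta$ small and using \eqref{eq:llr}, we find that with probability tending to one,
\begin{equation}\label{eq:minllr}
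\min_{h'\neq h}\ell_{h'}(n)\leq T_n+\eta\beta/2\qquad\text{for all }n\leq\beta/V_0 .
\end{equation}

\emph{3) Change of measure.} Declaring $h$ is an error under $C_{h'}$. Therefore
\[
P^\pi\big(\tau<\infty,\ I=h,\ \ell_{h'}(\tau)\leq(1-\eta/2)\beta\mid C\big)\leq e^{(1-\eta/2)\beta}\,\epsilon=\epsilon^{\eta/2}.
\]
If $T_\tau\leq(1-\eta)\beta$, then $\tau\leq\beta/V_0$. By \eqref{eq:minllr}, this event has probability at most $o(1)+\epsilon+N\epsilon^{\eta/2}$, which tends to zero.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:error}}
Let $h$ be the odd arm in an arbitrary configuration. Consider a step at which $Z_h$ may change, so that $\hat h\neq h$ and $u+v>0$. The arm $\hat h$ and the arms in $\mathcal M_h$ are distracters in the same state $i$. They all use the row $p=P_{2,n}(\cdot|i)$, which is determined before $A_n$ is drawn. Hence
\[
E\big[e^{Z_h(n)-Z_h(n-1)}\mid H_{n-1}\big]=1-u-v+\sum_jp(j)\,\frac{u\hat P_1(j|i)+v\hat P_2(j|i)}{\hat m(j)}=1 .
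\]
So $e^{Z_h(n)}$ is a nonnegative martingale starting at $1$. By Ville's inequality, $Z_h$ ever reaches $\beta$ with probability at most $\epsilon$. If the policy stops while $Z_h<\beta$, then all other scores are at least $\beta$, and it declares $h$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}
We first study one block in a homogeneous environment $\theta\in\Theta$. All estimates are uniform in $\theta$ and in the initial state.

For an irreducible matrix $P$ with stationary distribution $\mu$, the fundamental matrix $\mathsf U_P=(\mathrm{Id}-P+\mathbf 1\mu)^{-1}$ is continuous in $P$ and satisfies
\begin{equation}\label{eq:poisson}
(\mathrm{Id}-P)\mathsf U_Pf=f-\mu(f).
\end{equation}
Let arm $a$ have matrix $P$, and put $N_a(i)=\sum_jN_a(i,j)$. By \eqref{eq:poisson}, $N_a(i)-M^3\mu(i)$ is a martingale with bounded increments plus a bounded term. Thus $N_a(i)\geq M^3\mu(i)/2$ except with probability $O(M^{-3})$. Also, $N_a(i,j)-N_a(i)P(j|i)$ is a martingale with second moment at most $M^3$. It follows that $E\|\hat P^a-P\|=O(M^{-3/2})$.

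By Markov's inequality, all $K$ estimates are within $M^{-5/4}$ of the true matrices, except with probability $O(M^{-1/4})$. On this event $\hat h=h$ for large $M$, because $K\geq3$ and $\|P_1-P_2\|$ is bounded below on $\Theta$.

Condition on such estimates $\hat\theta=(\hat P_1,\hat P_2)$, and fix $h'\neq h$. If the arms moved according to $\hat\theta$, the conditional mean of the increment \eqref{eq:update} of $Z_{h'}$ would be exactly $R_{h'}$, computed with $\hat\theta$. The laws of an episode under $\hat\theta$ and under $\theta$ differ by at most $M\cdot M^{-5/4}$ in total variation. Every increment has absolute value at most $\Lambda$, whatever the estimates are. So an episode started at $x$ increases $Z_{h'}$ in expectation by at least
\[
M\big(W_M(x,\hat\theta)-2\Lambda M^{-1/4}\big)\geq M\big(V(\theta)-o(1)\big).
\]
Here we used Lemma \ref{lem:horizon} on a compact neighbourhood of $\Theta$ consisting of irreducible pairs. Since $\Lambda M^{-1/4}\to0$ and $M^4/B\to1$, the expected increase of $Z_{h'}$ over the whole block is at least $B(V(\theta)-o(1))$.

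Now let $C$ be any configuration in the class. Fix $\eta>0$ with $\delta=4\eta/V_0<1$. Call a multiple $n\geq\beta$ of $B$ \emph{exceptional} if $Z_{h'}(n)<(1-\delta)T_n$ for some $h'\neq h$. Since $\delta T_n\geq4\eta n$, Lemma \ref{lem:blocks} shows that $n$ is exceptional with probability at most $Ne^{-\sqrt n}$. Let $\sigma$ be the last exceptional time, or $0$ if there is none. Then
\[
E\sigma\leq N\sum_{n\geq\beta}ne^{-\sqrt n}\longrightarrow0 .
\]
Let $n$ be the first multiple of $B$ such that $n>\sigma$ and $T_n\geq\beta/(1-\delta)$. Then $n\geq T_n\geq\beta$ and $n$ is not exceptional, so $\tau\leq n$. Consequently
\[
T_\tau\leq\frac{\beta}{1-\delta}+\sigma+B .
\]
Take expectations, divide by $\beta$, and let $\epsilon\downarrow0$ and then $\eta\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:price}}
The first assertion is part of Lemma \ref{lem:flows}. In the rest of the proof, $c_1,c_2,\ldots$ are positive constants that depend only on $(P_1,P_2)$.

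\subsubsection{An Identity for the Gap}
The constant $D^*$ is nondecreasing in $K$, and $D^*\leq\mathsf h(\rho^*)$. So $\rho^*$ stays in a compact subinterval of $(0,1)$ as $K$ varies, and the numbers $r_i$ are bounded away from $0$ and $\infty$. Put
\[
P(\cdot|i)=m^i_{1,\kappa r_i},\qquad e_1(i)=D(P_1(\cdot|i)\|P(\cdot|i)),\qquad e_2(i)=D(P_2(\cdot|i)\|P(\cdot|i)).
\]
The partial derivatives of $J_i$ are $D(p_1\|m^i_{u,v})$ and $D(p_2\|m^i_{u,v})$. The condition $F'(\rho^*)=0$ therefore gives
\begin{equation}\label{eq:equal}
\mu_1(e_1)=\kappa\,\mu_2(e_2)=D^* .
\end{equation}

Let $\nu$ be a flow. At a joint state $x$, write $i=x^h$, $u=\nu(x,h)$ and $v_{h'}=v_{h'}(x,\nu(x,\cdot))$. Let $v$ be the sum of $\nu(x,a)$ over all distracters in state $i$, so that the $v_{h'}$ have average $\kappa v$. Define
\[
\mathcal E(x)=\frac1N\sum_{h'\neq h}(u+v_{h'})\,D\big(m^i_{u,v_{h'}}\,\|\,P(\cdot|i)\big).
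\]
By \eqref{eq:centre}, $\bar R(x,\nu(x,\cdot))=ue_1(i)+\kappa ve_2(i)-\mathcal E(x)$. By \eqref{eq:equal} and part 1 of Lemma \ref{lem:flows},
\[
\sum_x\nu(x,h)e_1(x^h)+\kappa\sum_x\sum_{a\neq h}\nu(x,a)e_2(x^a)=D^* .
\]
Subtracting, we obtain
\begin{equation}\label{eq:gap}
D^*-\mathrm{val}(\nu)=\sum_x\mathcal E(x)+\kappa\sum_x\sum_{a:\,x^a\neq x^h}\nu(x,a)\,e_2(x^a).
\end{equation}
We estimate $\mathcal E(x)$ through the relation
\begin{equation}\label{eq:diff}
m^i_{u,v_{h'}}-P(\cdot|i)=\frac{v_{h'}-\kappa r_iu}{(u+v_{h'})(1+\kappa r_i)}\,\big(P_2(\cdot|i)-P_1(\cdot|i)\big).
\end{equation}

\subsubsection{The Upper Bound in \eqref{eq:K2}}
Take the weights \eqref{eq:rule}, with $b\geq2$ to be chosen. Let $\psi$ be a stationary distribution for the generator
\[
\mathcal L\varphi(x)=\sum_aw(x,a)\big(Q_a\varphi(x)-\varphi(x)\big).
\]
Then $\psi(x)w(x,a)$, divided by its total mass, is a flow $\nu$. The total mass is at least $1$. Put
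\[
z_j=\frac1{q_j+b},\qquad z=\max_jz_j,\qquad \underline z=\min_jz_j\leq\frac{|\cS|}{N}.
\]

The last sum in \eqref{eq:gap} vanishes for this flow. Also,
\[
|v_{h'}(x,w(x,\cdot))-\kappa r_i|\leq r_i\big((b+1)z+1/N\big).
\]
The row $P(\cdot|i)$ dominates a fixed positive multiple of $P_1(\cdot|i)+P_2(\cdot|i)$. Bounding relative entropy by the $\chi^2$ divergence and using \eqref{eq:diff}, we get
\begin{equation}\label{eq:gapz}
D^*-V\leq c_1\big((b+1)^2E_\psi z^2+N^{-2}\big).
\end{equation}
It remains to show that $E_\psi z^2=O(N^{-2})$ for some $b$ that does not depend on $K$.

Let $\Phi=-\sum_j\log(q_j+b)$. Since $z\leq1/2$, a move of a distracter from $i$ to $j$ increases $\Phi$ by at most $z_i-z_j+2z^2$. When $x^h=i$, distracters move at the total rate $r_i(1-bz_i)\leq r_i$. Hence
\[
\mathcal L\Phi(x)\leq f_q(x^h)+c_2z^2,\qquad\text{where}\quad f_q(k)=r_k(1-bz_k)\Big(z_k-\sum_jP_2(j|k)z_j\Big).
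\]
The product $\mu_1(k)r_k$ is proportional to $\mu_2(k)$. Stationarity of $\mu_2$ and irreducibility of $P_2$ therefore give
\[
\mu_1(f_q)=-\frac{b(1-\rho^*)}{2\rho^*}\sum_{k,j}\mu_2(k)P_2(j|k)(z_k-z_j)^2\leq-c_3\,b\,(z-\underline z)^2 .
\]

To replace $f_q(x^h)$ by this average, introduce $\Psi(x)=(\mathsf U_{P_1}f_q)(x^h)$. By \eqref{eq:poisson}, moves of the odd arm contribute $\mu_1(f_q)-f_q(x^h)$ to $\mathcal L\Psi$. A move of a distracter changes each $z_j$ by at most $2z_j^2$. Since $0\leq bz_k\leq1$ both before and after the move, it changes $f_q(k)$ by at most $6r_kz^2$. Thus
\[
\mathcal L(\Phi+\Psi)\leq-c_3\,b\,(z-\underline z)^2+c_4z^2,
\]
where $c_3$ and $c_4$ depend on neither $b$ nor $K$.

The left side has mean zero under $\psi$. With $b=\max\{2,4c_4/c_3\}$, we obtain $E_\psi(z-\underline z)^2\leq\frac14E_\psi z^2$. Since $z^2\leq2(z-\underline z)^2+2\underline z^2$, it follows that $E_\psi z^2\leq4|\cS|^2/N^2$. Substituting in \eqref{eq:gapz} proves the upper bound.

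\subsubsection{The Lower Bound in \eqref{eq:K2} for Large $K$}
Let $d\geq2$, let $\nu$ be an optimal flow, and put $y_j=q_j/N$. Consider a joint state $x$ with $i=x^h\in\cD$. The $N$ numbers $v-v_{h'}$ sum to $v$, and at most $q_i$ of them are nonzero. If $q_i\geq1$, the Cauchy--Schwarz inequality shows that their variance is at least
\[
\frac{v^2}{Nq_i}-\frac{v^2}{N^2}\geq\frac{v^2(1-y_i)}{N^2}.
\]
The right side is also a lower bound when $q_i=0$, since then $v=0$. Using $\kappa\geq1/N$, we get
\[
\frac1N\sum_{h'\neq h}(v_{h'}-\kappa r_iu)^2\geq\kappa^2(v-r_iu)^2+\frac{v^2(1-y_i)}{N^2}\geq c_5\,\frac{(1-y_i)(u+v)^2}{N^2}.
\]
Pinsker's inequality, \eqref{eq:diff} and the bound $v_{h'}\leq v$ now give
\begin{equation}\label{eq:Elower}
\mathcal E(x)\geq c_6\,\frac{(1-y_{x^h})(u+v)}{N^2}\qquad\text{whenever }x^h\in\cD .
\end{equation}

Next, we show that the distracters cannot all follow the odd arm. For $k\in\cS$, apply \eqref{eq:flow} to $\varphi(x)=(\mathsf U_{P_1}1_{\{k\}})(x^h)\,(1-y_k)$. A move of a distracter changes $\varphi$ by $O(1/N)$. Therefore, by \eqref{eq:poisson},
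\[
\sum_{x:\,x^h=k}\nu(x,h)(1-y_k)\geq\mu_1(k)\sum_x\nu(x,h)(1-y_k)-\frac{c_7}{N}.
\]
Add these inequalities for two distinct states $k,k'\in\cD$, and use $y_k+y_{k'}\leq1$. With $\rho=\sum_x\nu(x,h)$, equations \eqref{eq:gap} and \eqref{eq:Elower} yield
\[
D^*-V\geq\frac{c_6}{N^2}\Big(\rho\min_j\mu_1(j)-\frac{2c_7}{N}\Big).
\]
By Lemma \ref{lem:flows}, $\mathsf h(\rho)\geq V\geq D^*/d$, so $\rho$ is bounded below uniformly in $K$. This proves the lower bound for all large $K$.

\subsubsection{The Remaining Values of $K$}
It suffices to show that $V<D^*$ for every $K$ when $d\geq2$. Suppose that the gap in \eqref{eq:gap} is zero. Since $e_2>0$ on $\cD$, equations \eqref{eq:gap} and \eqref{eq:Elower} imply the following: if $\nu(x,a)>0$ and $x^a\in\cD$, then all coordinates of $x$ are equal.

As $V>0$, there are a state $i\in\cD$ and a distracter $a$ with $\nu((i,\ldots,i),a)>0$. Take a shortest path of possible $P_2$-transitions from $i$ to $\cD\setminus\{i\}$. Move arm $a$ along this path while the other arms stay at $i$. After the first step, no arm other than $a$ can be selected with positive mass. By \eqref{eq:flow} and induction, each joint state along the path has positive mass. At the last one, all arms are in $\cD$ but not all in the same state, so no arm can be selected. This is a contradiction. \qed

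\subsection{Proof of Proposition \ref{prop:sharp}}
Let $\cS=\{0,1,\ldots,d\}$, let $0<s\leq t<1/3$, and put $L=\log(1/t)$. From state $0$, both matrices stay with probability $1-t$ and move to each $k\geq1$ with probability $t/d$. From $k\geq1$, the matrix $P_2$ moves to $0$. The matrix $P_1$ moves from $k$ to $0$ with probability $s$ and otherwise stays. Both are irreducible and aperiodic, and they differ in $d$ rows. For $k\geq1$,
\[
\mu_1(k)=\frac{t}{d(s+t)}\in\Big[\frac1{2d},\frac1d\Big],\qquad\mu_2(k)=\frac{t}{d(1+t)},\qquad J_k(u,v)\geq v\log\frac{u+v}{us+v}.
\]
Taking $\rho=1/L$ in \eqref{eq:Dstar} gives
\begin{equation}\label{eq:Dex}
D^*\geq\kappa\Big(1-\frac1L\Big)\frac{t}{1+t}\big(L-\log(4L)\big)=(1-o(1))\,\kappa tL\qquad(t\downarrow0),
\end{equation}
uniformly in $s\leq t$.

The odd arm changes state so rarely that a deterministic environment can guess its trajectory at little cost. For $h'\neq h$ and a fixed sequence $(g_n)$ in $\cS$, define the following deterministic configuration. Arm $h'$ is odd and uses $P_2$. The common matrix at time $n$ is $P_2$, except that if $g_n\neq0$, then row $g_n$ moves to $0$ with probability $t$ and otherwise stays.

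Now draw $(g_n)$ from a Markov chain that starts at $g_1=X_0^h$, stays with probability $1-s$, and moves to each other state with probability $s/d$. Let $\mathbb Q_{h'}$ be the resulting mixture law. Under $\mathbb Q_{h'}$, the policy declares $h$ with probability at most $\epsilon$.

We may assume that $\epsilon<1/2$ and that $E\tau<\infty$ under $C$. As in \cite{kcg}, apply the data processing inequality to the event that $h$ is declared. It shows that the relative entropy of the stopped history under $C$ with respect to $\mathbb Q_{h'}$ is at least $(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}=(1-o(1))\beta$.

To bound this relative entropy from above, keep only those sequences in the mixture for which $g_n=X^h_{n-1}$ for all $n\leq\tau$. Let $U$ be the expected number of changes of state of arm $h$ up to time $\tau$. Changes to $0$ and from $0$ alternate, so $U\leq2sE\tau+1$. There are three contributions.
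\begin{enumerate}
\item The expected negative log-probability of the guesses is at most $2sE\tau+U\log(d/s)$.
\item Each selection of $h$ contributes at most $-\log(1-t)\leq2t$ in conditional mean.
\item Each selection of a distracter other than $h'$ that shares a nonzero state with $h$ contributes $L$. All other selections of distracters contribute zero.
\end{enumerate}

Let $G$ be the expected number of selections of distracters that share a nonzero state with $h$. Each such selection reduces the number of these distracters by one. That number starts below $K$ and rises by at most $K$ when arm $h$ changes state. At any other step it rises by at most one, with probability at most $t/d$. Hence $G\leq K+KU+(t/d)E\tau$.

Averaged over $h'$, the third contribution is $\kappa LG$. Thus
\[
(1-o(1))\beta\leq\Big(\frac{\kappa tL}{d}+2t+2s\big(1+\log(d/s)+KL\big)\Big)E\tau+c,
\]
where $c$ does not depend on $\epsilon$. Choose first $t$ and then $s$ sufficiently small, and compare with \eqref{eq:Dex}. \qed

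\subsection{Proof of Proposition \ref{prop:restless}}
We use an elementary avoidance coupling, in the sense of \cite{avoid}. The condition $p_1(j)\leq1-p_2(j)$ for all $j$ is Hall's condition for a coupling $(\xi,\zeta)$ of $p_1$ and $p_2$ with $\xi\neq\zeta$ almost surely. Take iid copies $(\xi_n,\zeta_n)_{n\geq1}$, and fix states $\xi_0\neq\zeta_0$.

Let an arm $h'\neq h$ be odd, with matrix $P_2$. Let the common matrix at time $n$ send $\xi_{n-1}$ to $\xi_n$ and every other state to $\zeta_n$. Start arm $h$ at $\xi_0$ and all other arms at $\zeta_0$. Given the sequence $(\xi_n,\zeta_n)$, this environment is deterministic, so the policy declares $h$ with probability at most $\epsilon$.

At time $n$, arm $h$ is at $\xi_n$ and the arms other than $h$ and $h'$ are at $\zeta_n$. Only one arm is seen in each slot. After averaging over the sequence, the observation given the past therefore has law $p_1$ if $h$ is selected, and law $p_2$ otherwise. This is exactly the law of the observations under $(h,P_1,P_2)$. Under that configuration, the policy thus declares $h$ with probability at most $\epsilon$. By assumption, it declares another arm with probability at most $\epsilon$. \qed

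\section{Summary}\label{sec:summary}
We studied odd arm identification with rested Markov arms under an error guarantee that holds for arbitrary changes of the transition laws. For slowly varying, distinct and irreducible laws, we found the optimal information rate and a policy that attains it. Relative to the homogeneous theory, the guarantee costs at most a factor $d$, and this factor is sharp. For fixed matrices the extra cost is zero if $d=1$ and has order $K^{-2}$ otherwise. Attaining this generally requires the learner to steer the states of the arms.

Two questions remain. If the guarantee is required only in deterministic environments, our policy still applies and the worst-case price is still $d$, but we have not found the optimal constant for each instance. We have also not determined whether $K^2(D^*-V)$ converges.

\end{document}
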